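# One shared latent variable suffices for attribute-private learning from wide categorical records

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-inflated Laplace mechanism of Lu, Chen and Qiu ties the noises on different attributes together through one latent variable. This paper asks what such dependence can gain at a fixed attribute-level trade-off function $f$, and which dependence is best. Each of $n$ records has $d$ categorical attributes and is randomized once, without interaction. A bounded loss of $k$ attributes is chosen after the release. For a fixed alphabet, $k$ and $f$, we prove that every mechanism with guarantee $f$, viewed on $k$ randomly placed attributes, is within $O(d^{-1/2})$ of a post-processing of one that is conditionally i.i.d. given a public latent variable and has the same guarantee. For binary attributes, an optimal latent variable is the privacy level itself. Let $L$ be the absolute privacy loss of $f$ and $\mu_k=\mathbb E\tanh^{2k}(L/2)$. The minimax squared error for the expected loss is $(1+o(1))/(n\mu_k)$ when $d\mu_1/k^4\to\infty$ and $n\mu_k\to\infty$. Independent noise replaces $\mu_k$ by $\mu_1^k$, and is exponentially worse in $k$ unless $f$ is a pure privacy curve. For larger alphabets and wide records, we determine the risk within a factor $C^k$.

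**Keywords:** attribute differential privacy, corrected loss, de Finetti theorem, minimax risk, trade-off function.

## 1. Introduction

A provider who publishes a randomized copy of every record seldom knows which variables will later be studied together. A questionnaire or a genotype may have thousands of attributes, of which each analyst uses a few. Lu, Chen and Qiu (2025) call a release *versatile* if it supports such later choices of task. Their zero-inflated Laplace (ZIL) mechanism comes with an unbiased corrected loss and with a guarantee for each attribute, expressed by a trade-off function $f$ and called $f$-attribute differential privacy ($f$-ADP).

Local releases of multivariate data fall into three groups. The first protects the whole record (Duchi, Jordan and Wainwright, 2018). Estimating all $k$-way interactions then needs a sample size of order at least $(d/k)^k$ (Edmonds, Nikolov and Ullman, 2020). The second passes each attribute through a separate channel. Amorino and Gloter (2023) found minimax rates for this class under pure privacy, where a $k$-way moment has effective sample size of order $n\varepsilon^{2k}$.

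The third group protects each attribute but permits dependent noise, and ZIL belongs to it. Its noise coordinates are i.i.d. given a common scale and a common zero indicator. As $d$ grows these become visible, and the trade-off function tends to the curve $\beta_{c,\delta}$ obtained by disclosing them. The lower bounds for the first two groups do not apply to this one.

This raises the question studied here. *At a given attribute-level trade-off function, how should the noises on different attributes be coupled?* Our answer has three parts, all for non-interactive release of wide categorical records.

First, the latent structure of ZIL is essentially the only useful one. Every $f$-ADP mechanism can be approximately simulated, on $k$ randomly placed attributes, from a mechanism with one public latent variable and exactly the same $f$. The variance of every corrected loss, averaged over the positions of its attributes, is then matched up to a vanishing error.

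Second, for binary attributes we identify an optimal latent variable. One draws a privacy level from the privacy loss distribution of $f$ and uses it for the whole record. This mechanism depends on neither $n$, $k$ nor the loss, and it attains the exact minimax constant among all $f$-ADP mechanisms once $d\gg k^4/\mu_1$. A version for $q$ categories is optimal within $C^k$, uniformly in $q$.

Third, the gain is large. Under Gaussian differential privacy with parameter $c$, every independent randomization of $k$ binary attributes inflates the variance exponentially in $k$. Sharing the level inflates it by $\exp\{(1+o(1))\log^2k/(2c^2)\}$. Under the limiting curve $\beta_{c,0}$ of the symmetric Laplace mechanism, the factor is only $(2+o(1))c^{-2}\log k$.

Section 2 gives the background. Section 3 defines shared mechanisms and establishes their completeness. Section 4 constructs the shared-level mechanism and its corrected loss, Section 5 establishes its optimality, and Section 6 compares it with alternatives. Section 7 is a discussion. The proofs are in the supplementary material (SM) that follows it.

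## 2. Background on Attribute Differential Privacy

Records lie in $\mathcal A^d$, where $|\mathcal A|=q\ge2$. For $q=2$ we take $\mathcal A=\{-1,1\}$. A *mechanism* is a Markov kernel $K$ from $\mathcal A^d$ to a measurable space. The records are i.i.d., and record $i$ is randomized by a mechanism $K_i$, independently of the other records.

Let $T(P,Q)(\alpha)$ be the least type II error of a level-$\alpha$ test of $P$ against $Q$.

**Definition 2.1.** A mechanism $K$ is *$f$-ADP* if $T(K_x,K_{x'})\ge f$ whenever $x$ and $x'$ differ in one attribute. When $d=1$ we call it an *$f$-private channel*.

Without loss of generality $f$ is symmetric, and we exclude the trivial curve $1-\alpha$. For $\gamma\ge1$ put
$$H_\gamma(P,Q)=\int(\mathrm dP-\gamma\,\mathrm dQ)_+,\qquad h_f(\gamma)=\sup_\alpha\{1-f(\alpha)-\gamma\alpha\}.$$
By Dong, Roth and Su (2022, Proposition 2.12), $K$ is $f$-ADP if and only if $H_\gamma(K_x,K_{x'})\le h_f(\gamma)$ for all $\gamma\ge1$ and all ordered neighbouring pairs.

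We attach to $f$ a random variable $\tau\in[0,1]$. Let $\alpha_*$ be the fixed point of $f$. The law of $\tau$ is the sum of an atom $1-f(0)$ at $1$ and the image of the measure $(1+|f'|)\,\mathrm d\alpha$ on $(0,\alpha_*)$ under the map $(|f'|-1)/(|f'|+1)$. Write
$$\tau=\tanh(L/2),\qquad \bar\tau=\mathbb E\tau>0,\qquad \psi_\gamma(t)=\tfrac12\{1+t-\gamma(1-t)\}_+ .$$

**Lemma 2.1.** *(i) $h_f(\gamma)=\mathbb E\psi_\gamma(\tau)$ for $\gamma\ge1$.*

*(ii) If $P,Q$ have densities $p,p'$ and $T(P,Q)\ge f$, then every continuous increasing convex $\varphi$ on $[0,1]$ satisfies*
$$\int\varphi\Big(\frac{|p-p'|}{p+p'}\Big)\frac{p+p'}2\le\mathbb E\varphi(\tau),$$
*with equality if $T(P,Q)=f$.*

Thus $L$ is distributed as $|\log(\mathrm dQ/\mathrm dP)|$ under $(P+Q)/2$, for any pair with $T(P,Q)=f$. Our results are stated in terms of
$$\rho(t)=\frac{t^2}{q-1-(q-2)t^2},\qquad \mu_k=\mathbb E\rho(\tau)^k. \tag{2.1}$$
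For binary attributes, $\mu_k=\mathbb E\tau^{2k}$. For every $q$, the function $\rho$ is convex on $[-1,1]$, because it is a power series in $t^2$ with nonnegative coefficients.

**Definition 2.2.** Let $S$ be an ordered tuple of $k$ distinct attributes and let $\ell:\mathcal A^k\to\mathbb R$. A *corrected loss* is a function $g$ of the output $Y$ such that $\mathbb E\{g(Y)\mid X=x\}=\ell(x_S)$ for all $x\in\mathcal A^d$.

## 3. Shared Mechanisms and Their Completeness

### 3.1. Shared mechanisms and privacy guarantee

**Definition 3.1.** A *shared mechanism* draws $W$ independently of the record, passes the attributes independently through a common channel $Q_W$, and releases $W$ together with the outputs.

A shared mechanism is defined for every $d$. Given $W$, the unchanged attributes of two neighbouring records have the same output law. Hence it is $f$-ADP for every $d$ if and only if it is $f$-private for $d=1$. ZIL becomes a shared mechanism when its scale and zero indicator are disclosed.

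### 3.2. Completeness for wide records

A general mechanism may use parities, codes or any other joint function of the attributes. To see what it offers an analyst whose attributes were not known in advance, define its *$k$-attribute view* $K^{[k]}$. On input $x\in\mathcal A^k$, draw distinct positions $J=(J_1,\dots,J_k)$ uniformly. Place $x$ at these positions, fill the other positions independently and uniformly, and release $J$ with the output of $K$.

**Theorem 3.1.** *For every $f$-ADP mechanism $K$ on $\mathcal A^d$, there is an $f$-ADP shared mechanism $M$ with the following property. For every $k\le d$, some Markov kernel $G$ satisfies*
$$\max_{x\in\mathcal A^k}\mathrm{TV}\big(K^{[k]}_x,\;GM_x\big)\le\Delta:=\frac{13\,k\,q^{k+1}}{\bar\tau\sqrt d},$$
*where $M$ is applied to the $k$ attributes of $x$.*

The approximation affects only the simulation. The privacy guarantee of $M$ is exactly $f$, even when $f$ is a pure privacy curve.

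Suppose that $\ell$ has a corrected loss $g_S$ under $K$ for every $S$. Let $v_\ell(x)$ be the second moment of $g_J(Y)$ under $K^{[k]}_x$.

**Corollary 3.1.** *Fix $q,k,f$ and $V\ge1$. There is a constant $C$ such that, for every $d\ge k$ and every $f$-ADP mechanism $K$, one $f$-ADP shared mechanism has the following property. Every loss with $|\ell|\le1$ and $\max_xv_\ell(x)\le V$ has a corrected loss under it whose second moment is at most $v_\ell(x)+Cd^{-1/8}$ at every $x\in\mathcal A^k$.*

The new corrected losses are exactly unbiased, so the corollary needs no relation between $n$ and $d$.

## 4. Versatile M-Estimation with a Shared Privacy Level

### 4.1. The mechanism and its corrected loss

It remains to choose the latent variable. We take it to be $\tau$.

**Algorithm 1 (shared-level mechanism).** For a record $x$:

1. Draw $\tau$ from the law attached to $f$, and release it.
2. If $q=2$, release independent signs $Y_j$ with mean $\tau x_j$.
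3. If $q\ge3$, release independent bits $B_{ja}$ for $j\le d$ and $a\in\mathcal A$. Here $\mathbb P(B_{ja}=1)$ is $1/2$ if $a=x_j$, and $(1-\tau)/2$ otherwise.

For $\tau>0$, set $\hat e_j(a)=(1+aY_j/\tau)/2$ if $q=2$, and $\hat e_j(a)=(2B_{ja}-1+\tau)/\tau$ if $q\ge3$. Define
$$\tilde\ell=\frac{\rho(\tau)^k}{\mu_k}\sum_{a\in\mathcal A^k}\ell(a)\prod_{j=1}^k\hat e_{S_j}(a_j), \tag{4.1}$$
with $\tilde\ell=0$ when $\tau=0$. Let $b_2=1$ and $b_q=2$ for $q\ge3$.

**Theorem 4.1.** *Algorithm 1 is $f$-ADP. For every $k\le d$, $S$ and $\ell$, the statistic (4.1) is a corrected loss, and*
$$\mathbb E(\tilde\ell^{\,2}\mid X=x)\le b_q^k\,\|\ell\|_\infty^2/\mu_k\quad\text{for all }x.$$

Now let the loss depend on a parameter $\theta$, and let $\hat\theta_n$ minimize the sum of the corrected losses over the $n$ records.

**Corollary 4.1.** *Let $\Theta\subset\mathbb R^p$ be compact, and let each $\ell(a,\cdot)$ be continuous. Suppose that $\mathbb E\ell(X_S,\theta)$ has a unique minimizer $\theta_0$, which is interior. Suppose also that each $\ell(a,\cdot)$ is twice continuously differentiable near $\theta_0$, and that the population Hessian $\Gamma$ is nonsingular. Then $\sqrt n(\hat\theta_n-\theta_0)\Rightarrow N(0,\Gamma^{-1}\Omega\Gamma^{-1})$, where*
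$$z^\top\Omega z\le b_q^k\mu_k^{-1}\max_a\{z^\top\nabla_\theta\ell(a,\theta_0)\}^2\quad\text{for all }z\in\mathbb R^p.$$

### 4.2. Connection to the literature

Attribute-level neighbours go back at least to Kifer and Machanavajjhala (2011). Ghazi et al. (2023) develop algorithms for them in the central model. For local releases, Ruiz (2026) computes how independent randomization attenuates multivariate relationships, and Dufraiche et al. (2026) correct losses under Gaussian noise and randomized response.

The components of Algorithm 1 are known. Given $\tau$, it applies randomized response (Warner, 1965) or optimized unary encoding (Wang et al., 2017). Lemma 2.1 restates the decomposition of a symmetric binary-input channel into binary symmetric channels (Richardson and Urbanke, 2008). The idea of a scale common to all attributes is taken from Lu, Chen and Qiu (2025).

Theorem 3.1 is a finite de Finetti theorem, in the sense of Diaconis and Freedman (1980), under a privacy constraint. Its proof uses the pinning argument of Montanari (2008) and Raghavendra and Tan (2012). The proof of Theorem 5.1 below is related to martingale proofs of level-$k$ Fourier bounds (Girish, Tal and Wu, 2021). To our knowledge, the completeness theorem and the optimality results for a general trade-off function are new.

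## 5. Optimality of the Shared-Level Mechanism

Let $e_1,\dots,e_{q-1}$ be an orthonormal basis of the centred functions on $\mathcal A$ under the uniform law. For a set $S$ of $k$ attributes and $\beta\in\{1,\dots,q-1\}^S$, put $e_{S,\beta}(x)=\prod_{j\in S}e_{\beta_j}(x_j)$. With $X$ uniform on $\mathcal A^d$ and $Y$ the output of $K$, define
$$I_k(K)=\operatorname*{average}_{S,\beta}\ \mathbb E\big[\mathbb E\{e_{S,\beta}(X)\mid Y\}^2\big].$$
This is the average Fisher information about a $k$-way interaction at the uniform law. Let $c_2=1$ and $c_q=10$ for $q\ge3$.

**Condition 1.** $\omega:=\{k^4/(d\mu_1)\}^{1/3}\le1$.

**Theorem 5.1.** *Under Condition 1, every $f$-ADP mechanism satisfies*
$$I_j(K)\le e^{4\omega}c_q^j\,\mu_j,\qquad 1\le j\le k.$$

For $q=2$, Algorithm 1 has $I_j=\mu_j$ for all $j$. Some condition on $d$ is necessary. If $d=k$, one can privatize the product of all the signs and obtain $I_k=\mu_1$.

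The minimax risk of versatile release is
$$R_n=\inf_{K_1,\dots,K_n}\ \sup_{S,\ |\ell|\le1}\ \inf_{\hat r}\ \sup_P\ \mathbb E\{\hat r-\mathbb E_P\ell(X_S)\}^2.$$
Here the $K_i$ are $f$-ADP, $|S|=k$, and $P$ ranges over all laws on $\mathcal A^d$. The estimator $\hat r$ is arbitrary and may depend on $S$ and $\ell$.

**Theorem 5.2.** *Assume Condition 1.*

*(i) If $q=2$, then*
$$e^{-4\omega}\{1+3(n\mu_k)^{-1/3}\}^{-3}\le n\mu_kR_n\le1.$$
*In particular, $n\mu_kR_n\to1$ whenever $n\mu_k\to\infty$ and $\omega\to0$, even if $k$ and $f$ vary.*

*(ii) For every $q$, with an absolute constant $C$,*
$$C^{-k}\min\{1,(n\mu_k)^{-1}\}\le R_n\le2^k\min\{1,(n\mu_k)^{-1}\}.$$

Part (i) also holds for attributes in $[-1,1]$ and losses that are affine in each attribute, such as mixed moments. For the upper bound, first round each attribute to $\pm1$, independently and without bias. For the lower bound, restrict to laws on $\{-1,1\}^d$.

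On binary attributes, optimality is not confined to the hardest loss. Write $\ell=\sum_{T\subset\{1,\dots,k\}}\ell_T\chi_T$, where $\chi_T(x)=\prod_{j\in T}x_j$, and put $\mu_0=1$.

**Theorem 5.3.** *Let $q=2$, let $X$ be uniform, and let $\ell$ be any loss. Put $\sigma^2(\ell)=\sum_T\ell_T^2/\mu_{|T|}$.*

*(i) Under Algorithm 1, $\sum_T\ell_T\tau^{|T|}\chi_T(Y_S)/\mu_{|T|}$ is a corrected loss with second moment $\sigma^2(\ell)$.*

*(ii) Assume Condition 1 and let $K$ be $f$-ADP. For each $S$ and $s\in\{-1,1\}^k$, let $g_{S,s}$ be a corrected loss for $\ell(s_1x_{S_1},\dots,s_kx_{S_k})$. Then the average of $\mathbb Eg_{S,s}^2$ over $S$ and $s$ is at least $e^{-4\omega}\sigma^2(\ell)$.*

At the uniform law, therefore, one release is asymptotically optimal for all losses simultaneously, on average over the positions and labels of the attributes.

## 6. Comparison with Independent and ZIL Noise

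This section concerns binary attributes. Let $R_n^{\rm ind}$ be the minimax risk when every $K_i$ is a product of $d$ $f$-private channels.

**Proposition 6.1.** *For every $d\ge k$,*
$$\{1+3(n\mu_1^k)^{-1/3}\}^{-3}\le n\mu_1^kR_n^{\rm ind}\le1.$$

The asymptotic gain from dependence is thus $\mathbb E\tau^{2k}/(\mathbb E\tau^2)^k$. For $k\ge2$ it equals one exactly when $\tau$ is constant, that is, when $f$ is a pure privacy curve. Otherwise its $k$th root tends to $\operatorname{ess\,sup}\tau^2/\mathbb E\tau^2>1$.

**Proposition 6.2.** *(i) For the $(\varepsilon,\delta)$ curve, $\mu_k=\delta+(1-\delta)\tanh^{2k}(\varepsilon/2)$.*

*(ii) For the Gaussian curve $T(N(0,1),N(c,1))$, $\log(1/\mu_k)\sim\log^2k/(2c^2)$ as $k\to\infty$. For fixed $k$, $\mu_k/\mu_1^k\to(2k-1)!!$ as $c\to0$.*

*(iii) For the limiting ZIL curve $\beta_{c,\delta}$ with $0\le\delta<1$,*
$$\mu_k=\delta+(1-\delta)\frac{c^2+o(1)}{2\log k}\quad\text{as }k\to\infty.$$
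*For every $k\ge2$, the ZIL mechanism with this limiting curve has $I_k<\mu_k$, even if its latent variables are disclosed.*

Under strong Gaussian privacy, part (ii) gives a threefold gain for pairwise moments and a fifteenfold gain for three-way moments. Part (iii) shows that ZIL has the right structure but not the optimal latent variable.

## 7. Discussion

For wide categorical records, the design of an attribute-private release reduces to the choice of one latent variable and one channel. For binary attributes that choice is explicit, and the moments of the privacy loss distribution determine the risk.

The gain comes from concentrating the informative releases in the same records. Two mechanisms with the same attribute-level curve can therefore protect a whole record very differently. An ADP guarantee alone does not separate them, and this caution applies to ZIL as well.

Several questions remain. We have not found the exact minimax constant for $q\ge3$, and the power $k^4$ in Condition 1 may not be optimal. Theorem 3.1 is proved only for finite alphabets, and our lower bounds do not cover interactive protocols.

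## Supplementary Material

We repeatedly use the following consequence of the joint convexity of $H_\gamma$.

**(F)** If $K$ is $f$-ADP, $X$ is uniform and $j\notin U$, then the channel $X_j\mapsto(Y,X_U)$ is $f$-private.

Write $(N)_k=N(N-1)\cdots(N-k+1)$.

### S.1. Proof of Lemma 2.1

The law of $\tau$ has total mass $1-f(0)+\alpha_*+f(0)-f(\alpha_*)=1$. By symmetry and convexity, $|f'|\ge1$ almost everywhere before $\alpha_*$ and $|f'|\le1$ after it. Hence
$$h_f(\gamma)=1-f(0)+\int_0^{\alpha_*}(|f'|-\gamma)_+\,\mathrm d\alpha=\mathbb E\psi_\gamma(\tau).$$

For (ii), it suffices to treat $\varphi=(\cdot-t)_+$ with $0\le t<1$. Put $\gamma=(1+t)/(1-t)$. The integral equals
$$\tfrac12(1-t)\{H_\gamma(P,Q)+H_\gamma(Q,P)\}\le(1-t)h_f(\gamma)=\mathbb E(\tau-t)_+.$$
Equality holds if $T(P,Q)=f$. ∎

### S.2. Proof of Theorem 3.1

Put $\kappa=\bar\tau/4$ and $\eta=q\sqrt{2/d}/\kappa$. If $\eta\ge1$, then $\Delta>1$ and there is nothing to prove. Assume $\eta<1$.

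*Construction.* Draw a uniform dummy record $X$ and an output $Y\sim K_X$. Independently, draw $T$ uniformly from $\{0,\dots,m-1\}$, where $m=\lceil d/2\rceil$, and then a uniform set $U$ of $T$ positions. The latent variable is $W=(Y,U,X_U)$.

Let $N=d-T>d/2$. For $j\notin U$ put $p_j(a)=\mathbb P(X_j=a\mid W)$, and define
$$\bar p(a)=\frac1N\sum_{j\notin U}p_j(a),\qquad D=\max_a|q\bar p(a)-1|.$$
Given $U$, the frequency $F_a$ of $a$ outside $U$ satisfies $\operatorname{Var}(qF_a)=(q-1)/N$. Since $\bar p(a)=\mathbb E(F_a\mid W)$, we have $\mathbb ED^2\le2q^2/d$. Thus $u=\min\{1,\eta+D/\kappa\}$ satisfies $u\ge\eta$ and $\mathbb Eu\le2\eta$.

Define a channel with outputs in $U^c\cup\{\perp\}$ by
$$Q_W(j\mid a)=(1-u)\frac{qp_j(a)}N,\qquad Q_W(\perp\mid a)=1-(1-u)q\bar p(a).$$
Because $|Q_W(\perp\mid a)-u|\le(1-u)D\le\kappa u$, these are probabilities. Let $M$ be the resulting shared mechanism.

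*Privacy.* Given $U$ and $j\notin U$, the function $qp_j(a)$ is the density of the law of $W$ given $X_j=a$ with respect to its unconditional law. By (F), the outputs other than $\perp$ contribute at most $(1-\eta)h_f(\gamma)$ to the divergence $H_\gamma$ between any two inputs. The output $\perp$ contributes at most
$$2\eta\{1-\gamma+\kappa(1+\gamma)\}_+\le\frac\eta2\{1-\gamma+\bar\tau(1+\gamma)\}_+=\eta\psi_\gamma(\bar\tau)\le\eta h_f(\gamma).$$
The first inequality uses $\gamma\ge1$, and the last is Jensen's inequality. Hence $M$ is $f$-ADP.

*Approximate independence.* We may assume $\Delta<1$, so that $k\le\sqrt d$ and $k\le d/2$. Given $W$, let $J$ be a uniform ordered $k$-tuple of distinct positions outside $U$. Write $p_J$ for the conditional law of $X_J$, and let $\pi_J=p_{J_1}\otimes\dots\otimes p_{J_k}$.

For an independent uniform permutation $\sigma$, let $\mathsf h_t\in[0,\log q]$ be the conditional entropy of $X_{\sigma(t+1)}$ given $Y$, $\sigma$ and $X_{\sigma(1)},\dots,X_{\sigma(t)}$. The chain rule and telescoping give
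$$\mathbb E\,\mathrm{KL}(p_J\|\pi_J)=\frac1m\sum_{t=0}^{m-1}\sum_{l=0}^{k-1}(\mathsf h_t-\mathsf h_{t+l})\le\frac{k(k-1)\log q}{2m}.$$
By Pinsker's inequality, $\mathbb E\,\mathrm{TV}(p_J,\pi_J)\le k\{\log q/(2d)\}^{1/2}$.

*Simulation.* Condition the preceding construction on $X_J=x$. Then $(J,Y)$ has law $K^{[k]}_x$. With respect to the unconditional law of $(W,J)$, this conditioned experiment has density $q^kp_J(x)$. On tuples of distinct positions, $M_x$ has density
$$\vartheta q^k\pi_J(x),\qquad \vartheta=(1-u)^k(N)_k/N^k.$$
Here $0\le1-\vartheta\le ku+k^2/d$. The total variation distance between the two laws is therefore
$$q^k\,\mathbb E\{p_J(x)-\vartheta\pi_J(x)\}_+\le q^k\Big\{2k\eta+\frac{k^2}d+k\Big(\frac{\log q}{2d}\Big)^{1/2}\Big\}\le\Delta.$$
Let $G$ return $(J,Y)$ when the $k$ outputs of $M$ are distinct positions, and an arbitrary fixed value otherwise. ∎

### S.3. Proofs of Theorem 4.1 and the corollaries

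**Proof of Theorem 4.1.** Given $\tau<1$, the likelihood ratio between two values of one attribute lies in $[e^{-L},e^L]$. Among variables in this interval with mean one, the expectation of $(\cdot-\gamma)_+$ is largest for the law on the endpoints, where it equals $\psi_\gamma(\tau)$. For $\tau=1$ the same bound is trivial. Averaging over $\tau$ and using Lemma 2.1(i) proves privacy.

Given $\tau>0$, the vectors $\hat e_j$ are independent and $\mathbb E\hat e_j(a)=\mathbf 1(a=x_j)$. Unbiasedness follows from $\mathbb E\rho(\tau)^k=\mu_k$.

We claim that, for elements $u_a$ of any Hilbert space,
$$\mathbb E\Big(\Big\|\sum_a\hat e_j(a)u_a\Big\|^2\,\Big|\,\tau\Big)\le\frac{b_q}{\rho(\tau)}\max_a\|u_a\|^2. \tag{S.1}$$
For $q=2$, the left side is $\|u_{x_j}\|^2+(\tau^{-2}-1)\|(u_1-u_{-1})/2\|^2$, which gives the claim. For $q\ge3$, the cross terms vanish, and
$$\sum_a\mathbb E\{\hat e_j(a)^2\mid\tau\}=1+\tau^{-2}+(q-1)(\tau^{-2}-1)=\tau^{-2}+\frac1{\rho(\tau)}\le\frac2{\rho(\tau)}.$$
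Apply (S.1) to one attribute at a time, with the $L^2$ space of the remaining noises as the Hilbert space. This gives
$$\mathbb E(\tilde\ell^{\,2}\mid\tau)\le b_q^k\rho(\tau)^k\|\ell\|_\infty^2/\mu_k^2.$$
Averaging over $\tau$ completes the proof. ∎

**Proof of Corollary 4.1.** The corrected empirical risk is $\sum_a\hat P(a)\ell(a,\theta)$, where $\hat P$ is a mean of i.i.d. square-integrable vectors whose expectation is the law of $X_S$. The risk converges uniformly in $\theta$, so $\hat\theta_n$ is consistent. A Taylor expansion of the score and the central limit theorem give the limit. Theorem 4.1, applied to $z^\top\nabla_\theta\ell(\cdot,\theta_0)$, bounds $\Omega$. ∎

**Proof of Corollary 3.1.** Put $\zeta=\Delta^{1/4}$. If $\zeta>1/2$, then $d$ is bounded, and Algorithm 1 suffices for a large enough $C$.

Otherwise, clip $g_J(Y)$ at $\pm1/\zeta$, evaluate it on the simulation of Theorem 3.1, and average over $G$. This gives a function $g_1$ of the output of $M$ such that
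$$\mathbb E_xg_1^2\le v_\ell(x)+\zeta^2,\qquad |b(x)|\le V\zeta+2\zeta^3,$$
where $b(x)=\ell(x)-\mathbb E_xg_1$.

Run $M$ with probability $1-\zeta$ and Algorithm 1 with probability $\zeta$, and disclose the choice. This is an $f$-ADP shared mechanism that does not depend on $\ell$. Use $g_1/(1-\zeta)$ in the first case and $\tilde b/\zeta$ in the second, where $\tilde b$ is (4.1) for the loss $b$. The result is unbiased, and its second moment is at most
$$\frac{v_\ell(x)+\zeta^2}{1-\zeta}+\frac{2^k(V+2)^2\zeta}{\mu_k}\le v_\ell(x)+Cd^{-1/8}.\qquad∎$$

### S.4. Proof of Theorem 5.1

For a density $r$ with respect to the uniform law on $\mathcal A$, put
$$\nu(r)=\frac1{q(q-1)}\sum_a(r_a-1)^2.$$

**Lemma S.1.** *If $r$ is the posterior density of a uniform input to an $f$-private channel, then $\mathbb E\nu(r)^j\le c_q^j\mu_j$ for every $j\ge1$.*

*Proof.* For $q=2$, we have $\nu=\{(r_1-r_{-1})/2\}^2$, and Lemma 2.1(ii) applies directly.

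For general $q$, the function $F(y,z)=\frac{y+z}2\rho\big(\frac{y-z}{y+z}\big)$ is the perspective of a convex function, so it is jointly convex. For $0\le y\le q$ we have $(y-1)^2\le(q-1)(y+1)$. Therefore
$$F(y,1)=\frac{(y+1)(y-1)^2}{2\{4(q-1)y+(y-1)^2\}}\ge\frac{(y-1)^2}{10(q-1)}.$$
Jensen's inequality in the second argument gives $\nu(r)\le10q^{-2}\sum_{a,b}F(r_a,r_b)$. The weights $(r_a+r_b)/(2q^2)$ sum to one, so a second application gives
$$\nu(r)^j\le10^j\sum_{a,b}\frac{r_a+r_b}{2q^2}\,\rho\Big(\frac{r_a-r_b}{r_a+r_b}\Big)^j.$$
The function $r_a$ is the density of the output given input $a$, with respect to the marginal output law. Take expectations and apply Lemma 2.1(ii) to each pair $(a,b)$, with $\varphi=\rho^j$. ∎

The next inequality is the main step, and it does not involve privacy.

**Lemma S.2.** *Let $X$ have any law on $\mathcal A^d$. Let $r_i$ be the conditional density of $X_i$ given $X_{<i}$, and put $A_t=\sum_{i\le t}\nu(r_i)$. For $B>0$, let $C_j=\prod_{l=1}^j(1+\sqrt{l/B})^2$, with $C_0=1$. Then*
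$$\sum_{|S|=k,\ \beta}\{\mathbb Ee_{S,\beta}(X)\}^2\le C_{k-1}\frac{(q-1)^k}{k!}\,\mathbb E(B+A_d)^k.$$

*Proof.* Let $\mathcal H_j(t)$ be the span of the $e_{S,\beta}$ with $|S|=j$ and $S\subset\{1,\dots,t\}$. Give it the $L^2$ norm of the uniform law. Put
$$w_j(t)=(q-1)^j(B+A_t)^j/j!.$$
We prove by induction on $j$ that
$$\mathbb E\{g(X)^2/w_j(t)\}\le C_j\|g\|^2\quad\text{for all }t\text{ and all }g\in\mathcal H_j(t). \tag{S.2}$$

For $j=0$ the function $g$ is constant and the claim is immediate. For $j\ge1$, group the terms of $g$ by their last attribute:
$$g(x)=\sum_{i\le t}\sum_{b=1}^{q-1}e_b(x_i)g_{ib}(x_{<i}),\qquad g_{ib}\in\mathcal H_{j-1}(i-1),\qquad\sum_{i,b}\|g_{ib}\|^2=\|g\|^2.$$
Let $G_i=\sum_bg_{ib}(X)^2$ and $Z=\sum_{i\le t}G_i/w_{j-1}(i-1)$. By the induction hypothesis, $\mathbb EZ\le C_{j-1}\|g\|^2$.

Put $m_{ib}=\mathbb E\{e_b(X_i)\mid X_{<i}\}$, so that $\sum_bm_{ib}^2=(q-1)\nu(r_i)$. Write $g(X)=M_t+D_t$, where $D_t=\sum_{i\le t}\sum_bm_{ib}g_{ib}(X)$ and $M_t$ is the sum of the corresponding martingale differences.

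Since $\sum_be_b(a)^2=q-1$, the $i$th martingale difference has conditional variance at most $(q-1)G_i$. The weight $w_j(i)$ is determined by $X_{<i}$, is nondecreasing in $i$, and is at least $(q-1)Bw_{j-1}(i-1)/j$. Hence
$$\mathbb E\frac{M_i^2}{w_j(i)}\le\mathbb E\frac{M_{i-1}^2}{w_j(i-1)}+\frac jB\,\mathbb E\frac{G_i}{w_{j-1}(i-1)}.$$
Summing over $i$ gives $\mathbb E\{M_t^2/w_j(t)\}\le(j/B)\,\mathbb EZ$.

By convexity, $(q-1)\nu(r_i)w_{j-1}(i-1)\le w_j(i)-w_j(i-1)$. The Cauchy–Schwarz inequality then gives, pointwise,
$$D_t^2\le Z\sum_{i\le t}(q-1)\nu(r_i)w_{j-1}(i-1)\le Z\,w_j(t). \tag{S.3}$$
Minkowski's inequality combines the two bounds and proves (S.2).

Finally, take $g\in\mathcal H_k(d)$. Since $\mathbb Eg(X)=\mathbb ED_d$, inequality (S.3) gives
$$\{\mathbb Eg(X)\}^2\le\mathbb EZ\;\mathbb Ew_k(d)\le C_{k-1}\|g\|^2\,\mathbb Ew_k(d).$$
Take the supremum over $\|g\|=1$. ∎

To prove the theorem, apply Lemma S.2 at order $j$ to the posterior law of $X$ given $Y$, and average over $Y$. By (F) and Lemma S.1, each $\nu(r_i)$ has $L^j$ norm at most $c_q\mu_j^{1/j}$. Minkowski's inequality yields
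$$I_j(K)\le C_{j-1}\frac{d^j}{(d)_j}\big(c_q\mu_j^{1/j}+B/d\big)^j.$$
Take $B=k^3/\omega^2$. For $j\le k$,
$$\log C_{j-1}\le\tfrac43k^{3/2}B^{-1/2}=\tfrac43\omega,\qquad \log\{d^j/(d)_j\}\le k^2/d\le\omega,$$
where the second bound uses $d\ge k^4$. Since $\mu_j^{1/j}\ge\mu_1$, the last factor is at most $c_q^j\mu_j\exp\{kB/(d\mu_1)\}=c_q^j\mu_je^\omega$. Multiplying the three bounds proves the theorem. ∎

### S.5. Proofs of Theorems 5.2 and 5.3

**Lemma S.3.** *If $\sum_iI_k(K_i)\le N$, then some $S$ and some $\ell$ with $|\ell|\le1$ have minimax risk at least $v^{2k}(N^{1/3}+3)^{-3}$. Here $v=2\lfloor q/2\rfloor/q\ge2/3$.*

*Proof.* Take a centred function on $\mathcal A$ with $\lfloor q/2\rfloor$ values $1$, as many values $-1$, and any remaining value $0$. Let $\phi_1,\dots,\phi_k$ be independent uniform permutations of it. By exchangeability, the coefficient vector of each $\phi_j$ in the basis $(e_b)$ has second-moment matrix $v/(q-1)$ times the identity.

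Choose $S$ uniformly, and set $h(x)=\prod_j\phi_j(x_{S_j})$. For $X$ uniform, the average of $\mathbb E\{\mathbb E(h\mid Y)^2\}$ over these choices is $v^kI_k(K)$. We can therefore fix an $h$ for which the sum of this quantity over the $n$ mechanisms is at most $N$.

Let $P_\theta$ have density $1+\theta h$ with respect to the uniform law, where $|\theta|\le t<1$. Then $\mathbb E_\theta h=\theta v^k$. Each output has relative density $1+\theta\,\mathbb E(h\mid Y)$, so the total Fisher information is at most $N/(1-t)$.

The van Trees inequality (Gill and Levit, 1995) bounds the Bayes squared error below by the reciprocal of the sum of the mean Fisher information and the prior information. The prior $t^{-1}\cos^2\{\pi\theta/(2t)\}$ on $[-t,t]$ has information $\pi^2/t^2$. The risk for $\mathbb E_\theta h$ is thus at least
$$v^{2k}\{N/(1-t)+\pi^2/t^2\}^{-1}.$$
We may assume $N>0$. With $t=\pi^{2/3}/(N^{1/3}+\pi^{2/3})$, the expression in braces is at most $(N^{1/3}+\pi^{2/3})^3\le(N^{1/3}+3)^3$. ∎

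**Proof of Theorem 5.2.** The upper bounds follow by averaging (4.1) over the records, or by using the estimator $0$. For the lower bounds, Theorem 5.1 allows $N=ne^{4\omega}c_q^k\mu_k$ in Lemma S.3. When $q=2$ we have $v=c_q=1$, which gives (i). Part (ii) follows from $(N^{1/3}+3)^3\le64\max(1,N)$. ∎

**Proof of Theorem 5.3.** Part (i) holds because $\mathbb E\{\chi_T(Y_S)\mid x,\tau\}=\tau^{|T|}\chi_T(x_S)$, and because $Y$ is uniform and independent of $\tau$ when $X$ is uniform.

For (ii), put $\bar I_j=e^{4\omega}\mu_j$ and $h=\sum_T\ell_T\chi_T(s)\chi_T(X_S)/\bar I_{|T|}$. Expanding $\mathbb E\{g_{S,s}-\mathbb E(h\mid Y)\}^2\ge0$ and using unbiasedness gives
$$\mathbb Eg_{S,s}^2\ge2\sum_T\ell_T^2/\bar I_{|T|}-\mathbb E\{\mathbb E(h\mid Y)^2\}.$$
Averaging over $s$ removes the cross terms from the last expectation. Averaging over $S$ then turns it into $\sum_T\ell_T^2I_{|T|}(K)/\bar I_{|T|}^2$, where $I_0=1$. By Theorem 5.1, this is at most $\sum_T\ell_T^2/\bar I_{|T|}$. ∎

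### S.6. Proofs of Propositions 6.1 and 6.2

**Proof of Proposition 6.1.** Under a product mechanism the posterior factorizes, so Lemma S.1 gives $I_k\le\mu_1^k$. Lemma S.3 gives the lower bound. For the upper bound, draw an independent $\tau_j$ for each attribute, and replace the weight in (4.1) by $\prod_{j\in S}(\tau_j^2/\mu_1)$. By (S.1), the second moment is at most $\mu_1^{-k}$. ∎

**Proof of Proposition 6.2.** In (i), $L=\infty$ with probability $\delta$, and $L=\varepsilon$ otherwise. For the other parts, $\tanh(t/2)=1-2/(e^t+1)$ implies that for all $t,t'>0$,
$$(1-4ke^{-t})\,\mathbb P(L>t)\le\mu_k\le\mathbb P(L>t')+\exp\{-4k/(e^{t'}+1)\}. \tag{S.4}$$
Take $t=\log k+3\log\log k$ and $t'=\log k-3\log\log k$. Let $Z$ be standard normal.

In (ii), $L=|c^2/2+cZ|$, so $\log\mathbb P(L>t)\sim-t^2/(2c^2)$, and (S.4) gives the first assertion. As $c\to0$, $\tau/c\to|Z|/2$, and dominated convergence gives the second.

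In (iii), $\beta_{c,\delta}$ is the curve of a shift by $c$ in $N(0,E)$ noise, where $E\sim\mathrm{Exp}(1)$ is disclosed and the input itself is disclosed with probability $\delta$. Thus $L=\infty$ with probability $\delta$. Otherwise $L=|\Lambda+\sqrt{2\Lambda}Z|$, where $\Lambda=c^2/(2E)$. Since $\mathbb P(\Lambda>t)\sim c^2/(2t)$ and $Z$ has Gaussian tails,
$$\mathbb P(L>t)=\delta+(1-\delta)\frac{c^2+o(1)}{2t}.$$
Now (S.4) gives the expansion.

With its latent variables $W$ disclosed, ZIL is a shared mechanism whose curve is exactly $\beta_{c,\delta}$. Hence
$$I_k=\mathbb E\{\mathbb E(\nu\mid W)^k\}<\mathbb E\nu^k=\mu_k.$$
The inequality is strict for $k\ge2$, because $\nu$ is not constant under Gaussian noise of a given scale. Withholding $W$ cannot increase $I_k$. ∎

## References

Amorino, C. and Gloter, A. (2023). Minimax rate for multivariate data under componentwise local differential privacy constraints. arXiv:2305.10416.

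Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8, 745–764.

Dong, J., Roth, A. and Su, W. J. (2022). Gaussian differential privacy. *J. R. Stat. Soc. Ser. B* 84, 3–37.

Duchi, J. C., Jordan, M. I. and Wainwright, M. J. (2018). Minimax optimal procedures for locally private estimation. *J. Amer. Statist. Assoc.* 113, 182–201.

Dufraiche, J., Mangold, P., Perrot, M. and Tommasi, M. (2026). Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436.

Edmonds, A., Nikolov, A. and Ullman, J. (2020). The power of factorization mechanisms in local and central differential privacy. *STOC*.

Ghazi, B., Kumar, R., Manurangsi, P. and Steinke, T. (2023). Algorithms with more granular differential privacy guarantees. *ITCS*.

Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

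Girish, U., Tal, A. and Wu, K. (2021). Fourier growth of parity decision trees. arXiv:2103.11604.

Kifer, D. and Machanavajjhala, A. (2011). No free lunch in data privacy. *SIGMOD*.

Lu, Q., Chen, S. X. and Qiu, Y. (2025). Versatile differentially private learning for general loss functions. arXiv:2501.15127.

Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 385–403.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Richardson, T. and Urbanke, R. (2008). *Modern Coding Theory*. Cambridge University Press.

Ruiz, N. (2026). Differential privacy with adjustable preservation of multivariate relationships. arXiv:2610.26460.

Wang, T., Blocki, J., Li, N. and Jha, S. (2017). Locally differentially private protocols for frequency estimation. *USENIX Security*.

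Warner, S. L. (1965). Randomized response: a survey technique for eliminating evasive answer bias. *J. Amer. Statist. Assoc.* 60, 63–69.
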